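# The Efficiency Limit of Renewable Updating Rules in Logistic Regression with Adaptively Designed Data Streams

Claude

*Autonomous unpublished manuscript*

**Summary.** The renewable estimator of Luo and Song (2020) keeps an estimate in a speed layer and information statistics in an inference layer. This paper determines how much efficiency such a scheme can retain in logistic regression when observations arrive singly and the covariates and offsets may depend on earlier responses. We consider all rules that move the estimate by the current residual times a gain, where the gain is any function of the covariates, fitted values and squared residuals seen so far. Suppose that a rule is strongly consistent on every stream with $p\ge2$ bounded covariates, linearly growing information and log-odds eventually in $[-S,S]$. We prove that its worst-case efficiency relative to maximum likelihood is at most
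$$1-\Big\{1-\frac{4p}{p-1}\,\frac{\tanh(S/2)}{S}\Big\}_+^2 .$$
Efficiency is assessed conditionally on any initial segment, over streams with non-random covariates and asymptotically non-random log-odds, and it includes an almost sure rate $n^{-1/4}$. A new rule that knows $S$ and stores one vector and one matrix comes arbitrarily close to the bound, which is therefore sharp for every $p\ge 2$ and $S>0$.

*Keywords*: Adaptive design; Efficiency bound; Incremental inference; Renewable estimation; Stochastic approximation

## 1. Introduction

Consider locating the median $\beta_0$ of a logistic response curve by always testing at the current estimate. The recursion of Robbins and Monro (1951) is
$$\tilde\beta_n=\tilde\beta_{n-1}+\frac{4\gamma}{n}\Big(y_n-\frac12\Big).\tag{1}$$
For $\gamma>1/2$ its asymptotic variance is $\gamma^2/(2\gamma-1)$ times that of the maximum likelihood estimator (MLE); see Sacks (1958). The choice $\gamma=1$ divides the score by the accumulated information and is both consistent and efficient.

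Luo and Song (2020) developed this principle for generalized linear models. In their Rho architecture, a speed layer renews the estimate, and an inference layer supplies the information matrix and the dispersion. Their Theorems 4.1 and 4.2 assert consistency and full efficiency for independent observations.

Once interim estimates are available, however, they are often used to choose the next observation, as in sensitivity experiments (Wu, 1985) and adaptive testing (Chang and Ying, 2009). The MLE tolerates such feedback under mild design conditions (Chen et al., 1999). Can a renewable rule do so too, perhaps with a richer inference layer? If not, how much efficiency must it give up?

We answer both questions for logistic regression with offsets and batches of size one. The contributions are:

(i) a lower bound on the variance of every consistent rule whose gain is computed from covariates, fitted values and squared residuals, with no limit on its memory or computation;

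(ii) a matching rule, which replaces the Hessian weights by weights derived from a chord of a concave function;

(iii) the range of event probabilities over which full efficiency is possible, in each dimension, apart from its endpoint.

The lower bound concerns adaptive designs. It limits how far the results of Luo and Song can be extended, and it does not contradict them.

Section 2 reviews earlier work. Section 3 defines the class of rules and the new rule. Section 4 states the theorems, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the appendix.

## 2. Existing Methods

### 2.1. Recursions with Newton gains

For independent and identically distributed data, Bercu et al. (2020) and de Vilmarest and Wintenberger (2021) analysed truncated stochastic Newton and Kalman recursions for logistic regression. The local analysis in the latter paper needs a curvature ratio above one half. A similar factor occurs in the positive real condition of Ljung (1977), and Ljung et al. (1975) gave counterexamples to the convergence of a particular recursive identification method. These results treat individual algorithms.

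The space lower bounds of Munteanu et al. (2018) and Jenkinson Alvarez (2026) apply to general logistic summaries. They concern optimization over worst-case data, not statistical efficiency under a correct model.

### 2.2. Recursions for adaptive designs

The closest methods come from bandits and system identification. Faury et al. (2022) and Zhang et al. (2025) use projected recursions with accumulated Hessians and enlarged steps. In the latter paper the logistic step size is $1+S$, where $S$ bounds the log-odds. Theorem 4.1 shows that, within our class, a variance inflation of order $S$ is unavoidable, and it gives the exact constant.

Zhang and Guo (2022) obtain consistency and efficiency by running two estimates, a conservative one and an accelerated one. Their method lies outside our class; see Remark 3.

Our consistency proof starts from the quadratic form and log-determinant argument of Lai and Wei (1982). The normality proof follows the usual linearization of stochastic approximation.

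## 3. Renewable Updating Rules

### 3.1. Method

Let $g(\eta)=1/\{1+\exp(-\eta)\}$ and $\mathcal F_n=\sigma(y_1,\dots,y_n)$. A *stream* consists of a parameter $\beta_0\in\mathbb R^p$ and a design. The design specifies a covariate $x_n\in\mathbb R^p$ and a known offset $o_n$ as functions of $y_1,\dots,y_{n-1}$. The responses are binary, with
$$P(y_n=1\mid\mathcal F_{n-1})=g(\eta_n),\qquad \eta_n=o_n+x_n^T\beta_0 .$$
Write $\tilde\eta_n=o_n+x_n^T\tilde\beta_{n-1}$ for the fitted log-odds and $r_n=y_n-g(\tilde\eta_n)$ for the residual.

**Definition 1.** A *Rho rule* starts from a non-random $\tilde\beta_0$ and sets
$$\tilde\beta_n=\tilde\beta_{n-1}+G_nr_n,\tag{2}$$
where the gain $G_n\in\mathbb R^p$ is an arbitrary function of $(x_i,\tilde\eta_i,r_i^2)_{i\le n}$.

The inference layer may thus hold any number of Hessians, outer products of scores and dispersion estimates. The class includes stochastic gradient descent, the extended Kalman filter, the adaptive natural gradient (Amari et al., 2000), and the unprojected forms of AdaGrad (Duchi et al., 2011) and the online Newton step (Hazan et al., 2007). It does not cover iterate averaging or momentum.

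Call step $n$ *centred* if $\tilde\eta_n=0$, as in (1). At such a step $r_n^2=1/4$, so the response affects the estimate but supplies no input to the gain.

### 3.2. An example: the renewable estimator

With batches of size one, the incremental estimating equation of Luo and Song gives
$$\tilde\beta_n=\tilde\beta_{n-1}+\tilde J_{n-1}^{-1}x_n\{y_n-g(\eta_n^+)\},\qquad \tilde J_n=\tilde J_{n-1}+g'(\eta_n^+)x_nx_n^T,$$
where $\eta_n^+=\tilde\eta_n+x_n^T\tilde J_{n-1}^{-1}x_n\{y_n-g(\eta_n^+)\}$. We condition on the initial batch.

If $\tilde\eta_n\ne0$, then $(\tilde\eta_n,r_n^2)$ determines $y_n$. If $\tilde\eta_n=0$, then neither $g'(\eta_n^+)$ nor $\{y_n-g(\eta_n^+)\}/r_n$ depends on $y_n$. The renewable estimator is therefore a Rho rule.

### 3.3. The chord rule

Fix $S>0$. Let $s(\eta,\eta')=\{g(\eta)-g(\eta')\}/(\eta-\eta')$, with $s(\eta,\eta)=g'(\eta)$. Let $\ell_\eta$ be the affine function determined by $\ell_\eta\{g(\pm S)\}=s(\eta,\pm S)$, and put
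$$w(y,\eta)=g'(\eta)\,\frac{\ell_\eta(y)}{\ell_\eta\{g(\eta)\}} .$$
For $0<\nu\le1$ and $J_0\succ0$, the *chord rule* is
$$J_n=J_{n-1}+\nu\,w(y_n,\tilde\eta_n)x_nx_n^T,\qquad \tilde\beta_n=\tilde\beta_{n-1}+J_n^{-1}x_nr_n .\tag{3}$$
Since $w(1,\eta)=w(0,-\eta)$, the weight is a function of $r_n^2$, so (3) is a Rho rule. It needs no projection and costs $O(p^2)$ operations per observation.

## 4. Large Sample Properties and Incremental Inference

### 4.1. Large sample properties

A stream is *admissible* if there are constants $A$ and $n_0$ such that, for every response sequence and all $n\ge n_0$:

(D1) $\|x_n\|\le A$;

(D2) $\sum_{i\le n}x_ix_i^T\succeq nI/A$;

(D3) $|\eta_n|\le S$.

An admissible stream is *regular* if, in addition:

(D4) the $x_n$ are non-random, and $\eta_n-\bar\eta_n\to0$ almost surely for a non-random sequence $\bar\eta_n$.

For a regular stream write $\mathcal I_n=\sum_{i\le n}g'(\bar\eta_i)x_ix_i^T$. Every admissible fixed design is regular.

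**Definition 2.** A rule is *reliable* if $\tilde\beta_n\to\beta_0$ almost surely on every admissible stream. It has *variance bound* $\sigma^2>0$ if, on every regular stream, $\|\tilde\beta_n-\beta_0\|=O(n^{-1/4})$ almost surely and
$$\limsup_{n\to\infty}\ \mathbb E\left[\min\left\{M,\frac{\{a^T(\tilde\beta_n-\beta_0)\}^2}{a^T\mathcal I_n^{-1}a}\right\}\,\middle|\,\mathcal F_m\right]\le\sigma^2\tag{4}$$
for all $a\ne0$, $m\ge0$ and $M<\infty$. Its *efficiency* is the supremum of $1/\sigma^2$ over its variance bounds, or zero if it has none.

**Remark 1.** Condition (4) bounds the second moments of the limit laws, given any initial stretch of data. It requires neither normality nor uniformity over streams. By the standard martingale argument, the MLE is reliable and has variance bound 1.

For $p\ge2$ define
$$\kappa=\frac S2\coth\frac S2,\qquad \nu_*=\min\Big\{1,\frac{2p}{(p-1)\kappa}\Big\},\qquad \mathcal E(p,S)=\nu_*(2-\nu_*).$$

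**Theorem 4.1.** *Let $p\ge2$ and $S>0$. If a reliable Rho rule has variance bound $\sigma^2$, then $\sigma^2\ge1/\mathcal E(p,S)$.*

The proof occupies Sections A.1 and A.2.

**Remark 2.** Informally, the constant arises as follows.

- A variance bound $\gamma^2/(2\gamma-1)$, with $\gamma>1$, restricts the average gain to $\gamma$ times the Newton gain.
- At a centred step with $|\eta_n|=S$, the mean residual is $\kappa$ times smaller than its linear approximation.
- Multiplying the information in one direction by $t$ can therefore multiply the squared standardized error by $t^{1-2\gamma/\kappa}$.
- The geometric mean of the information eigenvalues grows only by $t^{1/p}$.

The error can be sustained when $1-2\gamma/\kappa>1/p$.

**Theorem 4.2.** *Let $p\ge2$, $0<\nu\le1$ and $\nu\kappa<2p/(p-1)$. There is a constant $B$ such that, on every admissible stream, the chord rule satisfies $\|\tilde\beta_n-\beta_0\|^2=O(n^{-1}\log^Bn)$ almost surely.*

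**Theorem 4.3.** *Under the conditions of Theorem 4.2, on every regular stream, $J_n=\nu\mathcal I_n+o(n)$ almost surely. Moreover, conditionally on any $\mathcal F_m$,*
$$\mathcal I_n^{1/2}(\tilde\beta_n-\beta_0)\xrightarrow{d}\mathcal N\big(0,\{\nu(2-\nu)\}^{-1}I\big).$$

These two theorems are proved in Sections A.3–A.5. Letting $\nu\uparrow\nu_*$ and using Theorem 4.1 gives the following.

**Corollary 4.4.** *For $p\ge2$, the supremum of the efficiencies of reliable Rho rules is $\mathcal E(p,S)$. A reliable Rho rule of efficiency one exists if $\kappa<2p/(p-1)$, and none exists if $\kappa>2p/(p-1)$.*

**Remark 3.** The restriction to Rho rules cannot be dropped. Following the two-step idea of Zhang and Guo (2022), run (3) and also form
$$\check\beta_n=\check J_n^{-1}\sum_{i\le n}x_i\{r_i+g'(\tilde\eta_i)x_i^T\tilde\beta_{i-1}\},\qquad \check J_n=\sum_{i\le n}g'(\tilde\eta_i)x_ix_i^T .$$
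Taylor's formula and Theorem 4.2 give
$$\check J_n(\check\beta_n-\beta_0)=\sum_{i\le n} x_i\{y_i-g(\eta_i)\}+O(\log^{B+1}n).$$
Hence $\check\beta_n$ is reliable with variance bound 1. A second running sum of signed residuals thus achieves what no collection of information matrices can.

### 4.2. Incremental inference

On regular streams, Theorem 4.3 justifies the variance estimate $J_n^{-1}/(2-\nu)$. In particular,
$$(2-\nu)(\tilde\beta_n-\beta_0)^TJ_n(\tilde\beta_n-\beta_0)\xrightarrow{d}\chi^2_p .$$
The resulting Wald intervals are asymptotically $\{\nu(2-\nu)\}^{-1/2}$ times as long as those of the MLE.

## 5. Numerical Values

Table 1 evaluates the bound when the event probabilities lie in $[\pi,1-\pi]$, so that $\pi=g(-S)$. The critical value solves $\kappa=2p/(p-1)$. As $S\to\infty$, $\mathcal E(p,S)\sim8p/\{(p-1)S\}$.

Table 1: The efficiency limit $\mathcal E(p,S)$, computed from the formula.

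| $p$ | Critical $\pi$ | $\pi=10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| 2 | 0.0003 | 1 | 1 | 0.983 | 0.823 |
| 3 | 0.0025 | 1 | 0.982 | 0.878 | 0.680 |
| 5 | 0.0072 | 1 | 0.923 | 0.791 | 0.593 |
| 10 | 0.0130 | 0.997 | 0.872 | 0.732 | 0.540 |
| $\infty$ | 0.0212 | 0.978 | 0.822 | 0.680 | 0.495 |

## 6. Concluding Remarks

For moderate event probabilities, a change of weights makes renewable estimation reliable under feedback at no cost in storage or efficiency. When the probabilities can be extreme, every reliable Rho rule loses efficiency, and the chord rule comes arbitrarily close to the smallest possible loss.

The unfavourable stream is tailored to the rule and uses adaptive offsets. Its failure probability is shown only to be positive. Centred steps are essential to the proof, because an unrestricted gain can decode the response at any other step.

We have not determined whether the supremum in Corollary 4.4 is attained when $\kappa\ge2p/(p-1)$. Larger batches are also not treated.

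## Appendix

Throughout, $e_n=\tilde\beta_n-\beta_0$ and $\|a\|_F^2=a^TFa$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. From Risk to Gains

Fix a reliable Rho rule with variance bound $\sigma^2$, and fix $\sigma_1>\sigma$ and $K\ge2$. In Sections A.1 and A.2 put
$$z_n=x_n/2,\quad F_n=\sum_{i\le n}z_iz_i^T,\quad u_n=z_n^Te_{n-1},\quad \xi_n=2\{y_n-g(\eta_n)\}.$$
At a centred step, $\eta_n=-2u_n$ and $\xi_n$ has conditional variance $1-\tanh^2u_n$. With $v_n=G_n/2$,
$$e_n=e_{n-1}+v_n(\xi_n-\tanh u_n).\tag{a.1}$$

Let $\mathcal Z$ be the set of sequences $z$ with $\|z_n\|\le K$ for all $n$ and $F_n\succeq nI/(2pK^3)$ for $n=p,2p,4p,\dots$. For $n\ge p$, the matrices $F_n/n$ then lie in a fixed compact set of positive definite matrices. A *cylinder* is a non-empty set consisting of all members of $\mathcal Z$ with a given initial segment.

The *test stream* of $z\in\mathcal Z$ has $\beta_0=0$ and covariates $2z_n$. Its step $n$ is centred if $|u_n|\le S/2$, and has $o_n=0$ otherwise. It is admissible, so $e_n\to0$ almost surely. It is therefore regular, with $\bar\eta_n=0$ and $\mathcal I_n=F_n$.

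Let $\omega$ be a response string of length $m$. Suppose that the first $m$ steps are those of the test stream with responses $\omega$, and that all later steps are centred. By Definition 1, the gains $v_n$ for $n>m$ are then functions of $\omega$ and $z_1,\dots,z_n$ alone. From now on $v_n$ denotes these functions. Put
$$\Phi_{n,i}=(I-v_nz_n^T)\cdots(I-v_{i+1}z_{i+1}^T),\qquad \Sigma_n=\sum_{i=m+1}^n\Phi_{n,i}v_iv_i^T\Phi_{n,i}^T .$$
For $m\le k\le n$, as long as the steps after $m$ are centred,
$$e_n=\Phi_{n,k}e_k+\sum_{i=k+1}^n\Phi_{n,i}v_i(\xi_i+u_i-\tanh u_i).\tag{a.2}$$
Telescoping also gives
$$I-\Phi_{n,k}=\sum_{i=k+1}^n\Phi_{n,i}v_iz_i^T.\tag{a.3}$$

**Lemma 1.** *There are a string $\omega$, a cylinder $\mathcal C$ and an integer $n_1$ such that $\Sigma_n\preceq\sigma_1^2F_n^{-1}$ for all $z\in\mathcal C$ and $n\ge n_1$.*

*Proof.* Fix $\sigma_0\in(\sigma,\sigma_1)$. There are $\delta\in(0,\min\{1,S/2\})$ and $M<\infty$ with the following property. Suppose that
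$$\mathbb EX=0,\qquad \mathbb EX^2\ge1-2\delta,\qquad P(|X|>x)\le2\exp(-x^2/8)\ \text{ for all }x>0,$$
and that $P(|Y-b-X|>\delta)\le\delta$ for some constant $b$. Then
$$\mathbb E\min(M,Y^2)\ge\sigma/\sigma_0.\tag{a.4}$$
Indeed, otherwise take counterexamples with $\delta\to0$ and $M\to\infty$. Along a subsequence, $b$ converges in $[-\infty,\infty]$ and $X$ converges weakly to a variable with mean zero and variance at least one. Fatou's lemma gives $\liminf\mathbb E\min(M,Y^2)\ge1$, a contradiction.

Fix $z\in\mathcal Z$. On its test stream $\sum u_n^6<\infty$ almost surely, by the rate in Definition 2. Hence there is a string $\omega$, of some length $m$, given which the event $H=\{\sum_{n>m}u_n^6\le\delta^6\}$ has probability at least $1-\delta$. Condition on $\omega$. On $H$ all later steps are centred.

Suppose that $\tau_n^2=a^T\Sigma_na>0$, and put
$$Y=a^Te_n/\tau_n,\qquad X=\sum_{i=m+1}^na^T\Phi_{n,i}v_i\xi_i/\tau_n .$$
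The coefficients of the $\xi_i$ are non-random and their squares sum to one. Azuma's inequality gives the required tail bound, and $\mathbb EX^2\ge(1-\delta)(1-\delta^2)\ge1-2\delta$. By (a.2), the Cauchy–Schwarz inequality and $|u-\tanh u|\le|u|^3$, on $H$ the difference $Y-X$ is within $\delta$ of a constant. So (a.4) holds.

Whenever $\tau_n^2\ge\sigma_0^2a^TF_n^{-1}a$, the expectation in (4) with truncation level $M\sigma_0^2$ is therefore at least $\sigma\sigma_0>\sigma^2$. For each $a\neq0$ this can happen only finitely often. Thus $n\Sigma_n$ is bounded. Taking convergent subsequences of $(n\Sigma_n,F_n/n)$ shows that $\Sigma_n\preceq\sigma_1^2F_n^{-1}$ for all large $n$.

Give $\mathcal Z$ the complete metric $2^{-j}$, where $j$ is the first index at which two sequences differ. The sets
$$\{z:\Sigma_n\preceq\sigma_1^2F_n^{-1}\text{ for all }n\ge n_1\},$$
indexed by $(\omega,n_1)$, are closed and countable in number, and they cover $\mathcal Z$. By Baire's theorem one of them contains a cylinder. ∎

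Fix this $\omega$ and $\mathcal C$. We may shrink $\mathcal C$ by lengthening its initial segment, and we take that segment to have length at least $\max(m,n_1,p)$.

**Restarting.** Let $z_1,\dots,z_k$ begin a member of $\mathcal C$ and include that segment, and let $e\in\mathbb R^p$. Run the rule through $\omega$, and then through centred steps with responses 1 up to time $k$. Use the resulting covariates and offsets as the first $k$ design points of a new stream with $\beta_0=\tilde\beta_k-e$.

In the new stream the same $k$ responses occur with positive probability. On that event $e_k=e$, and further centred steps use the gains $v_n$. Off that event, or after we decide to *give up*, let $z_n$ cycle through the coordinate vectors with offsets making $\eta_n=0$.

This stream is admissible provided that, until we give up, every step after $k$ has $|u_n|\le S/2$ and the covariates begin a member of $\mathcal C$.

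**Lemma 2.** *After shrinking $\mathcal C$, we have $\Sigma_n\succeq\{1-o(1)\}F_n^{-1}$ uniformly over $z\in\mathcal C$.*

*Proof.* Fix $z\in\mathcal C$. We first show that its gains $v_n$, $n>m$, span $\mathbb R^p$. Suppose instead that a unit vector $a$ is orthogonal to all of them. Restart at a large time $k$ with $e_k=\delta a$, where $\delta$ is small. Follow $z$ with centred steps, giving up if $|u_n|>S/2$.

Lemma 1 gives $\sum_i\|\Phi_{n,i}v_i\|^2\le C/n$. Hence $\sum_i\|\Phi_{n,i}v_i\|\le C$, and $\|\Phi_{n,k}\|\le C$ by (a.3). By Azuma's inequality, the noise sum in (a.2) has norm at most $\delta$ for all $n>k$ with probability at least
$$1-\sum_{n>k}2p\exp(-c\delta^2n),$$
which is positive for large $k$. On that event,
$$\|e_n\|\le C\delta+C\max_{k\le i<n}\|e_i\|^3 .$$
For small $\delta$, induction gives $\|e_n\|\le2C\delta$, so we never give up. But then $a^Te_n=\delta$ for all $n\ge k$, contradicting reliability.

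Since $\Phi_{n,i}v_i-v_i$ lies in the span of $v_{i+1},\dots,v_n$, it follows that $\Sigma_k\succ0$ for some $k$. Shrink $\mathcal C$ so that its members agree with $z$ up to time $k$. From $\Phi_{n,k}\Sigma_k\Phi_{n,k}^T\preceq\Sigma_n$ we get $\Phi_{n,k}=O(n^{-1/2})$ uniformly over $\mathcal C$. By (a.3),
$$\{a^T(I-\Phi_{n,k})b\}^2\le(a^T\Sigma_na)(b^TF_nb)$$
for all $a$ and $b$. Taking $b=F_n^{-1}a$ completes the proof. ∎

### A.2. Proof of the Lower Bound

Lemmas 1 and 2 give $\sigma_1\ge1$ for every $\sigma_1>\sigma$, so $\sigma\ge1$. This proves Theorem 4.1 when $\nu_*=1$.

Suppose now that $\nu_*<1$ and $\sigma^2<1/\mathcal E(p,S)$. Choose $\gamma\in(1,1/\nu_*)$ and $\sigma_1$ with $\sigma^2<\sigma_1^2<\gamma^2/(2\gamma-1)$. Then
$$1-2\gamma/\kappa>1/p.\tag{a.5}$$
We construct an admissible stream on which the rule is inconsistent.

All constants in this section depend only on $p,S,\gamma,\sigma_1$ and on any argument shown. Only the meaning of "large $k$" depends on $K$ and $\mathcal C$. We may therefore specify $K$ at the end.

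**Lemma 3.** *Let $z\in\mathcal C$, let $k$ be large and let $n>k$. Put $\theta_i=z_i^Tv_i$ and*
$$L=\log\frac{\det F_n}{\det F_k},\qquad \Theta=\sum_{i=k+1}^n\theta_i,\qquad Q=\sum_{i=k+1}^n\|v_i\|_{F_i}^2 .$$
*With $B_0=\sqrt2\sigma_1$ and a constant $B_1$, we have*
$$\|\Phi_{n,k}e\|_{F_n}\le B_0\|e\|_{F_k}\ \text{ for all }e,\qquad \Theta\le\gamma L+B_1,\qquad Q\le B_1(1+L).$$
*Also $|\theta_i|\le1/2$ and $\sum_{i=k+1}^n\theta_i^2\le o(1)Q$, uniformly as $k\to\infty$.*

*Proof.* For $i\ge k$, Lemmas 1 and 2 give $\frac12F_i^{-1}\preceq\Sigma_i\preceq\sigma_1^2F_i^{-1}$. The first bound follows from $\Phi_{n,k}\Sigma_k\Phi_{n,k}^T\preceq\Sigma_n$.

Let $d_i=z_i^TF_i^{-1}z_i$. Then $d_i\to0$ uniformly, $\sum_{i=k+1}^n d_i\le L$, and $\theta_i^2\le d_i\|v_i\|_{F_i}^2$. Since $v_iv_i^T\preceq\Sigma_i$, we have $\|v_i\|_{F_i}\le\sigma_1$. These facts give the last assertions of the lemma, and also
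$$2\gamma\Theta\le Q+\gamma^2L.\tag{a.6}$$

Take determinants in $\Sigma_i-v_iv_i^T=(I-v_iz_i^T)\Sigma_{i-1}(I-v_iz_i^T)^T$ to get
$$(1-v_i^T\Sigma_i^{-1}v_i)\det\Sigma_i=(1-\theta_i)^2\det\Sigma_{i-1}.$$
Take logarithms and sum, using $-\log(1-x)\ge x$ and $-\log(1-\theta_i)\le\theta_i+\theta_i^2$. This yields
$$Q/\sigma_1^2\le2\Theta+2\sum\theta_i^2-L+p\log(2\sigma_1^2).$$
For large $k$ it follows that
$$\frac{2\gamma-1}{\gamma^2}Q\le2\Theta-L+p\log(2\sigma_1^2).\tag{a.7}$$
Substituting (a.6) gives $2(1-1/\gamma)(\Theta-\gamma L)\le p\log(2\sigma_1^2)$. This bounds $\Theta$, and (a.7) then bounds $Q$. ∎

**The stream.** Extend the initial segment of $\mathcal C$ to a length $p2^j$. Then cycle through the coordinate vectors until a large time $k_0$ at which $\|pF_{k_0}/k_0-I\|\le1/4$. Put
$$V_n=\|e_n\|_{F_n}^2,\qquad W_n=\frac{V_n}{(\det F_n)^{1/p}},\qquad R_n=\frac{\lambda_{\max}(F_n)}{(\det F_n)^{1/p}}.$$
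Restart at $k_0$ with an error for which $W_{k_0}=1$. Note that $R_{k_0}\le2$.

The rest of the stream is made of runs. A *run* started at time $k$ has a direction $b$, a level $u\in(0,S/2]$ and a factor $t>1$. It consists of centred steps with
$$z_n=ub/(b^Te_{n-1}),$$
continued until $\det F_n\ge t\det F_k$. During a run $u_n=u$, so (D3) holds.

We give up if the prescribed $z_n$ is undefined, has norm outside $[1/K,K]$, or would make the condition number of $F_n$ exceed $K$. Until then $\operatorname{tr}F_n\ge n/K^2$, and hence $F_n\succeq nI/(pK^3)$. The covariates used so far can therefore be completed to a member of $\mathcal C$ by cycling through the coordinate vectors. So the stream is admissible and Lemma 3 applies along every path.

Each run stops in finite time. For large $k_0$, throughout a run,
$$\det F_n\le2t\det F_k,\qquad F_k\preceq F_n\preceq2tF_k .$$

Put $\rho_u=u^{-1}\tanh u$, $\epsilon=1/\{8(1+B_0)\}$ and $\alpha=\epsilon/\{4(1+B_0)\}$. Call $b$ *aligned* at time $k$ if $|b^Te_k|\ge\alpha\|b\|_{F_k^{-1}}V_k^{1/2}$.

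**Lemma 4.** *There are constants $c_0>0$, $C(t)$ and $u(t)\in(0,S/2]$ with the following property. Let a run start at a large time $k$ in an aligned direction $b$. Outside an event of conditional probability at most $C(t)/V_k$, at every step of the run,*
$$V_n\le C(t)V_k,\qquad |b^Te_n|\ge c_0t^{-\gamma\rho_u}|b^Te_k|,\tag{a.8}$$
*and, if $u=u(t)$,*
$$\|e_n-\Phi_{n,k}e_k\|_{F_n}\le\tfrac14\epsilon V_k^{1/2},\qquad V_n\le(1+B_0)^2V_k.\tag{a.9}$$

*Proof.* Use coordinates in which $F_k=I$. Over the run, $\sum\|z_i\|^2\le2t$, and $\sum\|v_i\|^2\le C(t)$ by Lemma 3. Thus $\sum\|v_i\|\|z_i\|\le C(t)$.

Let $\Phi^u_{n,k}$ be the ordered product of the matrices $I-\rho_uv_iz_i^T$. Then
$$\|\Phi^u_{n,k}\|\le C(t),\qquad \|\Phi^u_{n,k}-\Phi_{n,k}\|\le C(t)(1-\rho_u).$$
Every $z_i$ is parallel to $b$, so $b^T\Phi^u_{n,k}=\prod(1-\rho_u\theta_i)\,b^T$. By Lemma 3, for large $k$,
$$\prod(1-\rho_u\theta_i)\ge\exp(-\rho_u\Theta-1)\ge2c_0t^{-\gamma\rho_u},$$
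where $c_0=2^{-\gamma-1}\exp(-B_1-1)$.

By (a.1), $e_n=(I-\rho_uv_nz_n^T)e_{n-1}+v_n\xi_n$. Gronwall's inequality gives
$$\|e_n-\Phi^u_{n,k}e_k\|\le C(t)\max_{k<j\le n}\Big\|\sum_{i=k+1}^jv_i\xi_i\Big\| .$$
The $v_i$ are predictable. By Doob's inequality, the maximum over the run exceeds $\delta V_k^{1/2}$ with conditional probability at most $C(t)/(\delta^2V_k)$. Choose $\delta=\delta(t)$ and $u(t)$ small enough. Alignment and $F_n\preceq2tI$ then give (a.8) and the first part of (a.9). The second part follows from Lemma 3. ∎

At the end of a completed run, $\|b\|^2_{F_n^{-1}}\le t^{-1}\|b\|^2_{F_k^{-1}}$ by the Sherman–Morrison formula. So (a.8) gives
$$V_n\ge(b^Te_n)^2/\|b\|_{F_n^{-1}}^2\ge c_0^2\alpha^2t^{1-2\gamma\rho_u}V_k.\tag{a.10}$$

The runs are grouped into rounds. For now, assume that none of the exceptional events of Lemma 4 occurs. In a round starting at time $k$, let $b$ be an eigenvector of $F_k$ for its smallest eigenvalue, with $\|b\|_{F_k^{-1}}=1$ and $b^Te_k\ge0$.

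**First part of a round: aligning $b$.** Use coordinates in which $F_k=I$, and put $\hat e=e_k/V_k^{1/2}$. If $b^T\hat e\ge\epsilon$, do nothing. Otherwise let $d=b+\epsilon\hat e$. Then $1\le\|d\|\le2$ and $\epsilon\le d^T\hat e\le2\epsilon$, so $d$ is aligned. Perform a run with direction $d$, factor $t_0=(8B_0/\epsilon)^2$ and level $u(t_0)$.

The transition matrix $\Phi=\Phi_{n,k}$ of this run fixes $d^\perp$ pointwise, so $\Phi=I-fd^T$ for some vector $f$. Lemma 3 gives $\|f\|\le1+B_0$, and hence
$$\|\Phi\hat e-\hat e\|\le2\epsilon(1+B_0)=\tfrac14 .$$
It also gives
$$|d^T\Phi\hat e|\le\|d\|_{F_n^{-1}}\|\Phi\hat e\|_{F_n}\le2t_0^{-1/2}B_0=\epsilon/4 .$$
Since $b=d-\epsilon\hat e$, we obtain $|b^T\Phi\hat e|\ge\epsilon/2$. By (a.9), whether or not a run was needed, this part ends with
$$|b^Te_n|\ge\tfrac14\epsilon V_k^{1/2},\qquad (\epsilon/4)^2V_k\le V_n\le(1+B_0)^2V_k .$$
As $\|b\|_{F_n^{-1}}\le1$, the direction $b$ is now aligned.

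**Second part of a round: adding information along $b$.** Perform a run with direction $b$ and a large factor $t$. Use level $S/2$ if $W_k\le1$, and level $u(t)$ otherwise.

Over the whole round, $\det F$ is multiplied by a number in $[t,4t_0t]$. There are two cases.

- If $W_k\le1$, then (a.10) and $\rho_{S/2}=1/\kappa$ show that $W$ is multiplied by at least $c\,t^{1-2\gamma/\kappa-1/p}$, with $c$ independent of $t$.
- If $W_k>1$, then (a.9) shows that $W$ is multiplied by at most $(1+B_0)^4t^{-1/p}$.

By (a.5), we can fix $t$ so large that the first multiplier is at least one, the second is at most one, and $2t_0t^{-1/p}\le1/2$. In either case, (a.8) and (a.10) show that $W$ changes by at most a constant factor $C_1$. Therefore $W\in[1/C_1,C_1]$ at the start of every round.

**The design stays well conditioned.** Return to the original coordinates. The first part of a round ends with $F_n\preceq2t_0F_k$. The second part adds a rank-one matrix of norm at most $4t_0t\lambda_{\min}(F_k)$. Hence the round ends with
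$$R_n\le2t_0t^{-1/p}R_k+4t_0t\le R_k/2+4t_0t .$$
Thus $R\le8t_0t$ at the start of every round. The condition number of $F$ is at most $R^p$ at those times, and it grows by at most a factor $4t_0t$ within a round.

These bounds, together with alignment and (a.8), show that in a run with direction $d$,
$$c\|d\|\le|d^Te_n|\le C\|d\| .\tag{a.11}$$
There is therefore a constant $K_0$, independent of $K$, such that every prescribed covariate has norm in $[1/K_0,K_0]$ and leaves the condition number at most $K_0$. Take $K=\max(2,K_0)$. By induction over the steps, we never give up.

Both runs of round $j\ge0$ start with $V\ge ck_0t^{j/p}$. The exceptional events thus have total conditional probability $O(1/k_0)$, which is less than one for large $k_0$. With positive probability none occurs, and then (a.11) gives $\|e_n\|\ge c$ for all $n\ge k_0$. This contradicts reliability and proves Theorem 4.1. ∎

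### A.3. Properties of the Chord Weights

Put $\bar w(\eta,\eta')=g(\eta')w(1,\eta)+\{1-g(\eta')\}w(0,\eta)$.

**Lemma 5.** *The function $w$ is continuous, and $0<w(y,\eta)\le C/(1+|\eta|)$. For all real $\eta$ and all $|\eta'|\le S$,*
$$\bar w(\eta,\eta)=g'(\eta),\qquad \bar w(\eta,\eta')\le\kappa\,s(\eta,\eta').$$

*Proof.* Put $q=g(\eta)$ and $\varphi(\pi)=s\{\eta,g^{-1}(\pi)\}$. With $\pi_t=q+t(\pi-q)$,
$$\varphi(\pi)=\left\{\int_0^1\frac{dt}{\pi_t(1-\pi_t)}\right\}^{-1}.$$
This is a harmonic mean of positive concave functions of $\pi$, so it is concave. Therefore $\ell_\eta\le\varphi$ on $[g(-S),g(S)]$, and $\ell_\eta\ge\varphi$ on the rest of $(0,1)$. Since $\varphi$ vanishes only logarithmically at 0 and 1, both $\ell_\eta(0)$ and $\ell_\eta(1)$ are positive.

Linear interpolation gives, with limits taken at $\eta=\pm S$,
$$\ell_\eta(q)=\frac{\{g(S)-q\}\{q-g(-S)\}}{\tanh(S/2)}\cdot\frac{2S}{S^2-\eta^2}.$$
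Write $\operatorname{sh}(x)=x^{-1}\sinh x$. The identity $g(a)-g(b)=\sinh\{(a-b)/2\}/\{2\cosh(a/2)\cosh(b/2)\}$ yields
$$\frac{g'(\eta)}{\ell_\eta(q)}=\frac{\operatorname{sh}(S)}{\operatorname{sh}\{(S-\eta)/2\}\operatorname{sh}\{(S+\eta)/2\}}\le\frac{\operatorname{sh}(S)}{\operatorname{sh}(S/2)^2}=\kappa .$$
The inequality holds because $\operatorname{sh}$ is the moment generating function of the uniform law on $[-1,1]$, and so is log-convex.

Now $\bar w(\eta,\eta')=g'(\eta)\ell_\eta\{g(\eta')\}/\ell_\eta(q)$ gives both claims about $\bar w$. Finally, $w(y,\eta)\le\kappa\ell_\eta(y)\le C/(1+|\eta|)$. ∎

### A.4. Proof of Consistency

Constants in this section may depend on the sample path, and sums start at $n_0$. Put
$$u_n=x_n^Te_{n-1},\quad s_n=s(\tilde\eta_n,\eta_n),\quad w_n=w(y_n,\tilde\eta_n),\quad \bar w_n=\bar w(\tilde\eta_n,\eta_n).$$
Also put $\varepsilon_n=y_n-g(\eta_n)$, $h_n=x_n^TJ_n^{-1}x_n$, $V_n=\|e_n\|_{J_n}^2$ and $\lambda_n=\log(n+2)$. Then $r_n=\varepsilon_n-s_nu_n$, and (3) gives
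$$V_n-V_{n-1}=(\nu w_n-2s_n)u_n^2+2\varepsilon_nu_n+r_n^2h_n.\tag{a.12}$$

Let $\psi(u)=\min(u^2,|u|)$, $Z_n=\sum_{i\le n}\psi(u_i)$ and $\bar V_n=\max_{i\le n}V_i$. By (D3) and Lemma 5,
$$s_nu_n^2\ge c\psi(u_n),\qquad w_nu_n^2\le C\psi(u_n).$$

Since $\nu\kappa<2p/(p-1)$, we can choose $0<\alpha<\alpha'<1/p$ with $(1-\alpha)\nu\kappa<2$. By continuity, there is $u_*>0$ such that $\bar w_n\le3s_n/2$ whenever $|u_n|\le u_*$. Define
$$T_n=\sum_{i\le n,\ |u_i|>u_*}\nu w_iu_i^2,\qquad H_n=J_0+\sum_{i\le n,\ |u_i|>u_*}\nu w_ix_ix_i^T .$$
Then $H_n\preceq J_n$ and $\operatorname{tr}H_n\le C(1+T_n)$. Summing (a.12) and using $\bar w_i\le\kappa s_i$ gives
$$V_n+cZ_n\le C+\alpha T_n+M_n+\sum_{i\le n}h_i,\tag{a.13}$$
where $M_n$ is a martingale with increments bounded by $C|u_i|$.

A square-integrable martingale with cumulative conditional variance $A_n$ is $O(1+A_n^{0.6})$ almost surely (Hall and Heyde, 1980, Chapter 2). Here $A_n\le C(1+\bar V_n^{1/2})Z_n$, so
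$$M_n=O\{(1+\bar V_n+Z_n)^{0.9}\}.$$
For any $U\ge1$, at most $Z_n/U$ indices have $|u_i|>U$, and each of them has $h_i\le C$. At the other indices $w_i\ge c_U>0$. Since $\sum\nu w_ih_i\le\log(\det J_n/\det J_0)\le C\lambda_n$, we get
$$\sum_{i\le n}h_i\le CZ_n/U+C_U\lambda_n .$$

For every small $\delta>0$, (a.13) now gives
$$V_n+\tfrac12cZ_n\le\alpha T_n+\delta\bar V_n+C_\delta\lambda_n .$$
The right side is non-decreasing, so it also bounds $\bar V_n$. Moreover,
$$\|e_{n-1}\|_{J_n}^2=V_{n-1}+\nu w_nu_n^2\le V_{n-1}+CV_{n-1}^{1/2}.$$
Take $\delta$ small, and put $Y_n=T_n+C'\lambda_n$ with $C'$ large. We obtain
$$\|e_{n-1}\|_{J_n}^2\le\alpha'Y_n,\qquad V_n+Z_n\le CY_n.\tag{a.14}$$

Put $\vartheta_n=1-\det H_{n-1}/\det H_n$. This equals $\nu w_nx_n^TH_n^{-1}x_n$ if $|u_n|>u_*$, and zero otherwise. The Cauchy–Schwarz inequality and (a.14) give $T_n-T_{n-1}\le\alpha'\vartheta_nY_n$. Therefore
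$$\frac{\lambda_n}{\lambda_{n-1}}Y_{n-1}\ge T_{n-1}+C'\lambda_n\ge(1-\alpha'\vartheta_n)Y_n\ge(1-\vartheta_n)^{\alpha'}Y_n .$$
Multiplying these inequalities gives
$$Y_n\le C\lambda_n(\det H_n)^{\alpha'}\le C\lambda_nY_n^{p\alpha'} .$$
Hence $Y_n=O(\log^Bn)$ with $B=1/(1-p\alpha')$.

By (a.14), only $O(\log^Bn)$ indices up to $n$ have $|u_i|>1$. At all other indices $w_i\ge c$, so (D1) and (D2) give $J_n\succeq cnI$ for large $n$. Finally, $\|e_n\|^2\le CV_n/n=O(n^{-1}\log^Bn)$. ∎

### A.5. Proof of Asymptotic Normality

Condition on any initial response string, and put $q_n=g'(\bar\eta_n)$. Theorem 4.2, Lemma 5 and (D4) show that $s_n-q_n\to0$ and $\bar w_n-q_n\to0$ almost surely. The martingale strong law then gives $J_n=\nu\mathcal I_n+o(n)$.

For large $n$, define the non-random quantities
$$a_n=\nu^{-1}\mathcal I_n^{-1}x_n,\qquad \Psi_n=I-q_na_nx_n^T,\qquad \Psi_{n,i}=\Psi_n\cdots\Psi_{i+1}.$$
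Since $J_n^{-1}=J_{n-1}^{-1}+O(n^{-2})$, recursion (3) becomes
$$e_n=\Psi_ne_{n-1}+a_n\varepsilon_n+D_ne_{n-1}+b_n\varepsilon_n+\Delta_n.\tag{a.15}$$
Here $D_n$ and $b_n$ are predictable and $o(1/n)$, and $\Delta_n=O(n^{-2})$, almost surely.

We first show that, for some $\delta\in(0,1/2)$,
$$\|\Psi_{n,i}\|\le C(i/n)^{1/2+\delta}.\tag{a.16}$$
For any vector $v$,
$$\|\Psi_nv\|_{\mathcal I_n}^2=\|v\|_{\mathcal I_{n-1}}^2-\{2/\nu-1+O(1/n)\}q_n(x_n^Tv)^2,$$
so this norm does not increase for large $n$. Choose an integer $N$ such that $\mathcal I_{Nk}-\mathcal I_k\succeq kI$ for all large $k$. Put $v_i=\Psi_{i,k}v$ and $Q=\sum_{k<i\le Nk}(x_i^Tv_{i-1})^2$. On this range $\|v_i-v\|\le C(Q/k)^{1/2}$, and so
$$k\|v\|^2\le\sum_{k<i\le Nk}q_i(x_i^Tv)^2\le CQ .$$
Thus $\|v_i\|^2_{\mathcal I_i}$ loses a fixed fraction of its value between $k$ and $Nk$. This proves (a.16).

Fix a large $k$, and put $\bar e_n=\sum_{i=k+1}^n\Psi_{n,i}a_i\varepsilon_i$ and $\sigma^2=1/\{\nu(2-\nu)\}$. Since $\sigma^2(1-2/\nu)+\nu^{-2}=0$, expansion gives
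$$\sigma^2\mathcal I_n^{-1}=\sigma^2\Psi_n\mathcal I_{n-1}^{-1}\Psi_n^T+q_na_na_n^T+O(n^{-3}).$$
Iterating and using (a.16),
$$\sum_{i=k+1}^nq_i\Psi_{n,i}a_ia_i^T\Psi_{n,i}^T=\sigma^2\mathcal I_n^{-1}+o(1/n).$$
Also $n\|\Psi_{n,i}a_i\|^2\le Ci^{-1}(i/n)^{2\delta}$, and $\varepsilon_i$ has conditional variance $q_i+o(1)$. So $\mathcal I_n^{1/2}\bar e_n$ is a martingale sum whose increments tend to zero uniformly and whose conditional covariance tends to $I$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied after division by $\sigma$, gives
$$\mathcal I_n^{1/2}\bar e_n\xrightarrow{d}\mathcal N(0,\sigma^2I),$$
where the conditional covariance just mentioned is that of $\sigma^{-1}\mathcal I_n^{1/2}\bar e_n$.

It remains to compare $e_n$ with $\bar e_n$. By Egorov's theorem, on an event $\Omega$ of probability arbitrarily close to one,
$$i(\|D_i\|+\|b_i\|)\le\delta_i,\qquad \|\Delta_i\|\le Ci^{-2}\qquad(i>k),$$
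with $C$ non-random and $\delta_i\to0$ non-random. Replace $b_i$ by zero whenever $i\|b_i\|>\delta_i$. This preserves predictability and changes nothing on $\Omega$.

Let $\mu_n=n^{1/2}\mathbb E(\|e_n\|1_\Omega)$. Iterate (a.15), and bound the sum involving $b_i\varepsilon_i$ through its variance. By (a.16),
$$n^{1/2}\mathbb E(\|e_n-\bar e_n\|1_\Omega)\le o(1)+C\sum_{i=k+1}^n\frac{\delta_i}{i}\Big(\frac in\Big)^{\delta}\mu_{i-1}.$$
The coefficients of the $\mu_{i-1}$ sum to $o(1)$, and $n^{1/2}\mathbb E\|\bar e_n\|=O(1)$. Hence $\mu_n$ is bounded, and the right side tends to zero. Thus $n^{1/2}(e_n-\bar e_n)\to0$ in probability, which proves Theorem 4.3. ∎
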